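# Semialgebraic Guiding Vector Fields: The Paths They Follow Globally and the Virtual Coordinates They Need

Claude

*Autonomous unpublished manuscript*

**Abstract.** One virtual coordinate frees a guiding vector field of singular points and makes all its integral curves converge to a given parametrized path. The field contains the parametrization, so it is transcendental in general. We determine what remains possible when the field must be continuous and semialgebraic, a class that includes polynomial fields and ReLU networks. Virtual coordinates are real-valued, and following is meant asymptotically, from every initial state. We prove that a path in $\mathbb R^d$ that does not converge to a point can be followed with $m$ virtual coordinates if and only if, up to a rigid motion, a change of parameter and a vanishing error, it is a graph

$$y=P_0(x)+P_1(\log x)+\dots+P_k(\log_k x),\qquad x\to+\infty,\qquad k\le d+m-1 .$$

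Here $\log_k$ is the $k$-fold logarithm, and each $P_j$ is a finite linear combination of powers with rational exponents in $(0,1)$. Thus no number of virtual coordinates suffices for $y=\log x$ or $y=x^{1/\sqrt2}$, whereas the planar path $y=\sqrt{\log_k x}$, $k\ge1$, needs exactly $k-1$. The lower bounds use the model theory of transseries. The matching fields are explicit and real analytic.

## I. Introduction

A guiding vector field steers a robot by prescribing a velocity at every point [3]. In the physical space alone, such a field cannot attract every initial position to a closed path [2]. Yao, de Marina and Cao [1] avoid this obstruction by making the path parameter an extra state. With this single virtual coordinate, every parametrized $C^2$ planar path is followed from every initial state. The construction has since been extended to all dimensions [2], to prescribed physical speeds [4] and to flat systems [5].

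These fields are built from a parametrization of the path. The figure eight that motivates [1] has a polynomial equation and a polynomial planar field, but the singularity-free fields in the examples of [1] evaluate trigonometric functions of an unbounded state. Can the construction be improved so that the field stays algebraic, perhaps with more virtual coordinates? This looks plausible, since additional states can generate sines, logarithms and exponentials through polynomial differential equations. The difficulty is that global convergence leaves no control over the initial values of those states.

We study the question for continuous *semialgebraic* fields, whose graphs are described by finitely many polynomial equations and inequalities. The class is closed under saturation and under normalization of nonvanishing fields. It contains polynomial fields, continuous splines with finitely many pieces, and ReLU networks.

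**Our contributions:** We classify the paths that such fields follow globally, in the asymptotic sense of Definition 1 and with real-valued virtual coordinates. Apart from paths that converge to a point, they are the paths displayed in the abstract. If $k$ is the least possible number of iterated logarithms, the least number of virtual coordinates is exactly $\max\{0,k+1-d\}$ (Theorem 1). The universal count of one in [1] is therefore replaced, already in the plane, by a hierarchy in which every value $0,1,2,\dots,\infty$ occurs. If the error must decay like a fixed negative power of the distance from the origin, only paths asymptotic to polynomial curves remain (Corollary 1).

Several ingredients come from earlier work. We rely on the transfer theorems of Aschenbrenner, van den Dries and van der Hoeven [6]–[8]. Symmetries of transseries that rescale exponentials appear in [10]. Rosenlicht [11] related the size of a Hardy field to the iterated logarithms in the growth of its elements; we also need to detect logarithms in lower-order terms. Finally, we need one non-oscillating integral curve (Lemma 2). Local counterparts are Brunella's theorem on asymptotic orbits in dimension three [12], proved by desingularization and an index count, and a Hardy-field version for polynomial fields in odd dimensions [13, Cor. 8.4]. We prove Lemma 2 as a tool and claim no priority for it. It already excludes closed paths. The classification of the non-oscillating paths and the exact count are, to our knowledge, new.

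Section II explains the mechanism, and Section III states the problem and the tools. Section IV proves the classification. Sections V and VI give examples and consequences, and Section VII concludes.

## II. Motivation

Let $f:\mathbb R\to\mathbb R^d$ be $C^2$, let $K$ be a positive diagonal matrix, and put $\phi=\xi-f(w)$. The field of [1], written in any dimension, is

$$\dot\xi=f'(w)-K\phi,\qquad \dot w=1+f'(w)^\top K\phi. \tag{1}$$

The function $V=\frac12\phi^\top K\phi$ satisfies $\dot V=-\|K\phi\|^2-(\dot w-1)^2$. Hence $\phi\to0$ exponentially and $w=t+O(\sqrt t)$. The position $\xi$ thus approaches a guiding point that runs along the whole forward part of the path.

Now try to generate $f$ internally. The solutions of $dy/dx=1/x$ are $y=\log x+c$, and a wrong constant is never forgotten. The positive solutions of $dy/dx=1/(2xy)$ are $y=\sqrt{\log x+c}$, and all of them approach $\sqrt{\log x}$. A more elaborate controller might try to detect and correct wrong constants. We will show that no continuous semialgebraic field can do this from every initial state, so the path must be insensitive to all such constants.

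## III. Problem Formulation

A *desired path* is a continuous map $f:[0,\infty)\to\mathbb R^d$ with $d\ge2$. It may be periodic or self-intersected.

**Assumption 1.** $f(s)$ has no limit in $\mathbb R^d$ as $s\to\infty$.

The state is $p=(\xi,w)\in\mathbb R^d\times\mathbb R^m$, and $n=d+m$.

**Definition 1.** A continuous field $\chi:\mathbb R^n\to\mathbb R^n$ *follows $f$ globally* if, for every right-maximal solution $p:[0,T)\to\mathbb R^n$ of $\dot p=\chi(p)$, there is a continuous function $s:[0,T)\to[0,\infty)$ such that

$$s(t)\to\infty\quad\text{and}\quad \xi(t)-f(s(t))\to0\qquad(t\to T).$$

We allow $T<\infty$, so only the oriented integral curves matter. Uniqueness of solutions, stability and invariance of the path are not required. The field (1) meets the definition.

Being continuous, $s$ takes every large value, at times that tend to $T$. By Assumption 1, $\xi$ therefore cannot converge along any right-maximal solution. In particular, $\chi$ has no singular point.

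**Problem 1.** Given $f$ and $m$, decide whether some continuous semialgebraic field on $\mathbb R^{d+m}$ follows $f$ globally.

Put $\ell_0=x$ and $\ell_{j+1}=\log\ell_j$. A *root sum* is a finite sum $P(t)=\sum_r c_rt^r$, possibly zero, with $r\in\mathbb Q\cap(0,1)$ and scalar or vector coefficients. Since $P'(t)\to0$,

$$P(t+O(1))=P(t)+o(1)\qquad(t\to\infty). \tag{2}$$

**Definition 2.** The *depth* of $f$ is the least $k\ge0$ for which there are Cartesian coordinates on $\mathbb R^d$, root sums $P_0,\dots,P_k$ with values in $\mathbb R^{d-1}$, and a continuous function $s(x)\to\infty$ such that

$$f(s(x))=\Big(x,\ \sum_{j=0}^kP_j(\ell_j(x))\Big)+o(1)\qquad(x\to\infty). \tag{3}$$

If there is no such $k$, the depth is infinite.

*Hardy fields.* A Hardy field is a field of germs of real functions at $+\infty$ that is closed under differentiation. Each element has a limit in $[-\infty,\infty]$. Each Hardy field lies in a maximal one, which is real closed and contains $\mathbb R$ and all $\ell_j$. If $H$ is a Hardy field and $g\in H$ tends to $+\infty$, then $H\circ g^{-1}$ is a Hardy field. We write $a\prec b$ for $a=o(b)$, $a\preceq b$ for $a=O(b)$, $a\asymp b$ for $a\preceq b\preceq a$, and $a\sim b$ for $a-b\prec b$. L'Hôpital's rule reads

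$$a\prec b,\quad b\not\asymp1\quad\Longrightarrow\quad a'\prec b'. \tag{4}$$

*Transseries.* We use the field $\mathbb T_g$ of grid-based transseries [9, Chs. 2, 4, 5]. For an ordered group $\mathfrak M$ of monomials, $\mathbb R[[\mathfrak M]]$ denotes the field of formal series supported in some set $\mathfrak n\,\mathfrak m_1^{\mathbb N}\cdots\mathfrak m_e^{\mathbb N}$ with all $\mathfrak m_i\prec1$. A series is *purely infinite* if all its monomials are $\succ1$.

Let $\mathfrak M_0$ consist of the finite products $\prod\ell_j^{r_j}$ with real exponents, and let $\mathfrak M_{-1}$ be the subgroup with rational exponents. For $i\ge0$, let $\mathfrak M_{i+1}\supseteq\mathfrak M_i$ consist of the exponentials of the purely infinite elements of $\mathbb R[[\mathfrak M_i]]$. All these groups are vector spaces over $\mathbb Q$. Then $\mathbb T_g=\bigcup_i\mathbb R[[\mathfrak M_i]]$. Signs and the relation $\prec$ are read from leading terms, differentiation is termwise, and (4) holds.

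A *system* is a finite Boolean combination of conditions $A=B$, $A<B$ and $A\prec B$. Here $A$ and $B$ are polynomials over $\mathbb R(x)$ in finitely many unknowns and their derivatives.

**Lemma 1 (Transfer).** *A system has a solution in $\mathbb T_g$ if and only if it has one in some Hardy field containing $\mathbb R(x)$.*

For the larger field $\mathbb T$ of logarithmic-exponential series, this is [8, Cor. 7]. It carries over to $\mathbb T_g$ because both fields are $H$-closed [8, Introduction] and the theory of $H$-closed fields is model complete [7, Thm. 2.3]. A semialgebraic relation such as $q=\chi(p)$ is a system, so $\chi$ and rational powers may appear in systems.

**Lemma 2 (Escaping Solution).** *Let $\chi:\mathbb R^n\to\mathbb R^n$ be continuous, semialgebraic and nowhere zero. Then there are a maximal Hardy field $H$, $p\in H^n$ and $\mu\in H$ with*

$$p'=\mu\chi(p),\qquad \mu>0,\qquad \|p\|\succ1 .$$

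The proof is in the Appendix.

## IV. Global Path Following by Semialgebraic Fields

We first identify the transseries that are insensitive to constants of integration. We then bound from below the number of states that generate them, and give a construction that attains the bound.

### A. Changing the Constants of Integration

**Lemma 3 (Symmetries).** *For every group homomorphism $\alpha:\bigcup_i\mathfrak M_i\to(\mathbb R,+)$ there is an embedding $\sigma=\sigma_\alpha:\mathbb T_g\to\mathbb T_g$ of ordered differential fields that fixes $\mathbb R(x)$, acts termwise, and satisfies*

$$\sigma\mathfrak m=\exp\big(\alpha(\mathfrak m)+\sigma(\log\mathfrak m)\big) \tag{5}$$

*for every monomial $\mathfrak m$. If $\alpha$ vanishes on $\mathfrak M_i$ for some $i\ge-1$, then $\sigma\mathfrak m=e^{\alpha(\mathfrak m)}\mathfrak m$ for all $\mathfrak m\in\mathfrak M_{i+1}$.*

*Proof.* Consider a homomorphism from $\mathfrak M_i$ to the positive elements of $\mathbb T_g$ that sends infinitesimals to infinitesimals. It extends termwise to an ordered field embedding of $\mathbb R[[\mathfrak M_i]]$ that preserves infinite sums. This is the substitution of infinitesimals into formal power series [9, Ch. 2].

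Put $L_0=x$ and $L_{j+1}=\log L_j-\alpha(\ell_j)$, so that $L_j=\ell_j+O(1)$. For $\mathfrak m=\prod\ell_j^{r_j}$, define

$$\sigma\mathfrak m=\exp\Big(\alpha(\mathfrak m)+\sum_j r_jL_{j+1}\Big).$$

This homomorphism sends infinitesimals to infinitesimals, so it extends to $\mathbb R[[\mathfrak M_0]]$. It satisfies $\sigma\ell_j=L_j$, and hence (5) holds on $\mathfrak M_0$.

Suppose $\sigma$ is defined on $\mathbb R[[\mathfrak M_i]]$ and (5) holds on $\mathfrak M_i$. Then (5) extends $\sigma$ to a homomorphism on $\mathfrak M_{i+1}$. If $\mathfrak m\prec1$, then $\log\mathfrak m$ and $\sigma(\log\mathfrak m)$ are negative and infinite, so $\sigma\mathfrak m\prec1$. Thus $\sigma$ extends to $\mathbb R[[\mathfrak M_{i+1}]]$, and by induction to $\mathbb T_g$.

We have $L_j'=1/(L_0\cdots L_{j-1})=\sigma(\ell_j')$. If $\sigma$ commutes with differentiation at $\log\mathfrak m$, then (5) gives

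$$(\sigma\mathfrak m)'=\sigma\mathfrak m\cdot\sigma\big((\log\mathfrak m)'\big)=\sigma(\mathfrak m').$$

Summing termwise and inducting on $i$ shows that $\sigma$ commutes with differentiation everywhere.

Finally, if $\alpha$ vanishes on $\mathfrak M_{-1}$, then $L_j=\ell_j$, which gives the last assertion for $i=-1$. For $i\ge0$, induction shows that $\sigma$ fixes $\mathbb R[[\mathfrak M_i]]$, and the assertion follows from (5). ∎

**Lemma 4 (Insensitive Transseries).** *Let $y\in\mathbb T_g$ satisfy $y\prec x$ and $\sigma_\alpha y-y\prec1$ for every $\alpha$. Then there are $c\in\mathbb R$ and root sums $P_0,\dots,P_k$ with*

$$y-c-\sum_{j=0}^kP_j(\ell_j)\prec1 .$$

*Proof.* Every $\sigma_\alpha$ fixes the constants and preserves $\prec$. We may therefore assume that $y$ is purely infinite.

*Step 1: all monomials of $y$ lie in $\mathfrak M_{-1}$.* Otherwise let $\mathfrak m$ be the largest one that does not. Write $y=y_0+a\mathfrak m+y_1$, where $a\ne0$, $y_0$ is supported in $\mathfrak M_{-1}$, and $y_1\prec\mathfrak m$. Take $i\ge-1$ with $\mathfrak m\in\mathfrak M_{i+1}\setminus\mathfrak M_i$. By linear algebra over $\mathbb Q$, some $\alpha$ vanishes on $\mathfrak M_i$ and has $\alpha(\mathfrak m)=\log2$. Then $\sigma y_0=y_0$, $\sigma\mathfrak m=2\mathfrak m$ and $\sigma y_1\prec\mathfrak m$. Hence $\sigma y-y\sim a\mathfrak m\succ1$, a contradiction.

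The support of a grid-based series generates a finitely generated group. So only finitely many $\ell_j$ occur in $y$, and their exponents have a common denominator.

*Step 2: the logarithms separate.* Suppose that

$$y=P_0(\ell_0)+\dots+P_{j-1}(\ell_{j-1})+g,$$

where $g\prec\ell_j$ is a subseries of $y$ involving only $\ell_j,\ell_{j+1},\dots$. This holds for $j=0$. Write $g=\sum_{0\le r\le1}\ell_j^{\,r}g_r$. The sum is finite, and each $g_r$ involves only $t:=\ell_{j+1}$ and its iterated logarithms.

Choose $\alpha$ with $\alpha(\ell_j)=-1$ and $\alpha(\ell_i)=0$ for $i\neq j$. Then $\sigma$ fixes the rational powers of $\ell_0,\dots,\ell_j$, and it acts on each $g_r$ by substituting $t+1$ for $t$. For $i>j$ we have $\sigma\ell_i-\ell_i\sim d\ell_i/dt$. Consequently, every monomial $\mathfrak m\ne1$ of $g_r$ satisfies

$$\log\frac{\sigma\mathfrak m}{\mathfrak m}\sim\frac{d\log\mathfrak m}{dt}\prec1,\qquad\text{so}\qquad \sigma\mathfrak m-\mathfrak m\sim\frac{d\mathfrak m}{dt}.$$

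By (4), differentiation preserves the order of the monomials different from $1$. Hence

$$\sigma g_r-g_r\sim dg_r/dt\ne0\qquad\text{whenever } g_r\notin\mathbb R. \tag{6}$$

Now

$$\sum_r\ell_j^{\,r}(\sigma g_r-g_r)=\sigma y-y\prec1 .$$

The nonzero summands have distinct orders of magnitude, and those with $r>0$ are infinite. By (6), $g_r\in\mathbb R$ for every $r>0$. Moreover $g_1=0$, because $g\prec\ell_j$. Thus $g=P_j(\ell_j)+g_0$ for a root sum $P_j$.

The series $g_0$ is purely infinite, so it is zero or nonconstant. In the second case (6) gives $dg_0/dt\prec1$, and (4) gives $g_0\prec t=\ell_{j+1}$. This is the induction hypothesis for $j+1$. The process ends because only finitely many logarithms occur. ∎

### B. Counting the Logarithms

**Lemma 5 (Transcendence Degree).** *Let $F\supseteq\mathbb R(x)$ be a real closed Hardy field containing*

$$y=\sum_{j=0}^kP_j(\ell_j)+o(1),$$

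*where the $P_j$ are scalar root sums and $P_k\ne0$. Then $F$ has transcendence degree at least $k+1$ over $\mathbb R$.*

*Proof.* We compute in a maximal Hardy field containing $F$. Put

$$\gamma_j=\ell_j'=\frac1{\ell_0\cdots\ell_{j-1}},\qquad \lambda_j=-\frac{\gamma_j'}{\gamma_j}=\gamma_1+\dots+\gamma_j .$$

Let $i$ be the least index with $P_i\ne0$, and let $r$ be the largest exponent in $P_i$. By (4), bounded germs have derivative $o(\gamma_{i+1})$. Hence

$$b\asymp\gamma_j\quad\Longrightarrow\quad -b'/b=\lambda_j+o(\gamma_{i+1}). \tag{7}$$

We have $y\asymp\ell_i^{\,r}$ and $y'\asymp\ell_i^{\,r-1}\gamma_i$. So $F$ contains elements $\asymp\ell_i$ and $\asymp\gamma_i$. By (7), it also contains an element $A=\lambda_i+o(\gamma_{i+1})$.

Set $A_0=0$. For $j=1,\dots,i$, define successively $b_j=A-A_{j-1}$ and $A_j=-b_j'/b_j$ in $F$. Induction with (7) gives

$$b_j=\gamma_j+\dots+\gamma_i+o(\gamma_{i+1}),\qquad A_j=\lambda_j+o(\gamma_{i+1}).$$

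With $b_0=1$, we have $b_j/b_{j+1}\sim\ell_j$ for $j<i$. Thus $F$ contains elements with the orders of magnitude of $\ell_0,\dots,\ell_i$. They are algebraically independent over $\mathbb R$, since distinct monomials in them have distinct orders of magnitude. If $i=k$, this finishes the proof.

If $i<k$, we remove $P_i$ without leaving $F$. Since $y-P_i(\ell_i)\prec\ell_{i+1}$, rule (4) gives $y'=P_i'(\ell_i)\gamma_i+o(\gamma_i/\ell_i)$. Also $b_i=\gamma_i(1+o(1/\ell_i))$. Therefore

$$y'/b_i=P_i'(\ell_i)+o(1/\ell_i).$$

In particular $y'/b_i\sim P_i'(\ell_i)$, because $r>0$.

The function $P_i'$ is eventually strictly monotone, so $G=P_i\circ(P_i')^{-1}$ is a semialgebraic function on one side of $0$. It satisfies

$$G'(P_i'(t))=P_i'(t)/P_i''(t)\sim t/(r-1).$$

The mean value theorem now gives $G(y'/b_i)=P_i(\ell_i)+o(1)$. This germ lies in $F$, as $F$ is real closed. Subtracting it from $y$ leaves $\sum_{j>i}P_j(\ell_j)+o(1)$. After finitely many repetitions we reach the case $i=k$. ∎

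**Remark 1.** The restriction to exponents below $1$ matters. The large solution of $y-\log y=\log x$ is $\ell_1+\ell_2+o(1)$. It satisfies $y'=y/(x(y-1))$, so it lies in a Hardy field of transcendence degree only two.

### C. Construction of the Guiding Vector Field

A *Nash* map is a real analytic semialgebraic map. Let $N=n-1$, write $u_0=x$, and consider the bounded Nash field

$$\dot x=1,\qquad \dot u_j=\prod_{i=0}^{j-1}(1+u_i^2)^{-1/2},\qquad j=1,\dots,N. \tag{8}$$

Along each solution, $u_j-\operatorname{arsinh}u_{j-1}$ is constant. Hence, for every initial state,

$$u_j=\ell_j(x)+O(1). \tag{9}$$

To attain the lower bound, the physical coordinates must follow the path and store some of the $u_j$ at the same time.

**Lemma 6 (Change of Coordinates).** *Let $1\le i\le N$, and let $P_i,\dots,P_N$ be root sums with values in $\mathbb R^{N-i+1}$. There is a Nash diffeomorphism $(x,u)\mapsto(x,\Phi(x,u))$ of $\mathbb R\times\mathbb R^{N-i+1}$, where $u=(u_i,\dots,u_N)$, such that (9) implies*

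$$\Phi(x,u)=\sum_{j=i}^NP_j(\ell_j)+o(1).$$

*Proof.* We use downward induction on $i$, starting from the empty case $i=N+1$. The function

$$\rho_a(t)=\tfrac12\Big(t+a+\sqrt{(t-a)^2+4}\Big)$$

is a Nash diffeomorphism from $\mathbb R$ onto $(a,\infty)$. Both $\rho_a(t)$ and $\rho_a^{-1}(t)$ equal $t+o(1)$ as $t\to+\infty$.

Split $P_j=(a_j,Q_j)$ into its first component and the rest. If $P_i\ne0$, first apply an orthogonal map so that the leading coefficient of $P_i$ points along the positive first axis. Then all exponents of $Q_i$ are smaller than the leading exponent of $a_i$. Let $\Psi(x,u_{i+1},\dots,u_N)$ be the map given by the induction hypothesis for $Q_{i+1},\dots,Q_N$, and put $S=\sum_{j>i}a_j(\rho_0(u_j))$.

If $P_i=0$, take

$$\Phi=\Big(\frac{u_i}{\sqrt{1+x^2}}+S,\ \Psi\Big).$$

The required expansion follows from (2) and $\ell_i/x\to0$.

If $P_i\ne0$, choose $b>0$ with $a_i'>0$ on $[b,\infty)$. Then $a_i$ restricts to a Nash diffeomorphism $A:(b,\infty)\to(c,\infty)$, where $c=a_i(b)$. With $G=Q_i\circ A^{-1}$, take

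$$\eta=\rho_c^{-1}\big(A(\rho_b(u_i))\big)+S,\qquad \Phi=\big(\eta,\ \Psi+G(\rho_c(\eta))\big).$$

By (2) and (9), $\eta=\sum_{j\ge i}a_j(\ell_j)+o(1)$. In particular $\rho_c(\eta)=A(\ell_i)+O(\ell_{i+1})$. Since $G'(A(t))=Q_i'(t)/a_i'(t)=O(t^{-\varepsilon})$ for some $\varepsilon>0$,

$$G(\rho_c(\eta))=Q_i(\ell_i)+O(\ell_i^{-\varepsilon}\ell_{i+1})=Q_i(\ell_i)+o(1).$$

This proves the expansion.

In both cases, $x$ and an arbitrary value of $\Phi$ determine first $\Psi$, then $u_{i+1},\dots,u_N$, and finally $u_i$, each by a Nash formula. So the map is a Nash diffeomorphism. ∎

### D. The Classification

**Theorem 1.** *Let $f$ be a desired path in $\mathbb R^d$ satisfying Assumption 1, and let $m\ge0$. The following are equivalent:*

1. *Some continuous semialgebraic field on $\mathbb R^{d+m}$ follows $f$ globally.*
2. *Some complete Nash field on $\mathbb R^{d+m}$ follows $f$ globally.*
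3. *The depth of $f$ is at most $d+m-1$.*

*Hence, for these fields, a path of finite depth $k$ needs exactly $\max\{0,k+1-d\}$ virtual coordinates, and no number suffices for a path of infinite depth.*

*Proof.* Clearly 2) implies 1).

Assume 3), and use the coordinates of (3). Pad the $P_j$ with $m$ zero components, and put $P_j=0$ for $k<j\le N$. Take $\Phi$ from Lemma 6 with $i=1$. Let $\chi$ be the image of the field (8) under the Nash diffeomorphism

$$(x,u)\mapsto\big(x,\ P_0(\rho_0(x))+\Phi(x,u)\big).$$

Then $\chi$ is complete and Nash. Along each solution, $x\to\infty$ and $\xi=f(s(x))+o(1)$, by (3) and (9). This proves 2).

Now assume 1), and let $\chi$ be the field.

*Step 1: one non-oscillating integral curve.* Since $\chi$ has no singular point, Lemma 2 applies. After the change of time $t=\int\mu$, the germ $p$ is a solution of $\dot p=\chi(p)$. It leaves every compact set, so it is right-maximal.

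Its physical part $\xi$ does not converge, and bounded Hardy germs do. Hence $\|\xi\|\to\infty$, and $\xi/\|\xi\|$ has a limit. Take this limit as the direction of the first axis, and reparametrize by the first coordinate. We obtain a Hardy field solution of the system

$$p=(x,y,w),\qquad p'=\mu\chi(p),\qquad\mu>0, \tag{10}$$

where $y$ has $d-1$ components. Denote its $y$-part by $h$. Componentwise, $h\prec x$, and so $h'\to0$.

*Step 2: any two such curves approach each other.* By Definition 1, $(x,h(x))=f(s(x))+o(1)$ for a continuous $s\to\infty$. Any other Hardy field solution of (10) likewise satisfies $(x,\tilde y(x))=f(\tilde s(x))+o(1)$. For large $x$, choose $x^*$ with $s(x^*)=\tilde s(x)$. Then $x^*\to\infty$ and

$$(x,\tilde y(x))-(x^*,h(x^*))\to0 .$$

Since $h'$ is bounded, $\tilde y-h\to0$.

*Step 3: the form of the path.* By Lemma 1, (10) has a solution $p$ in $\mathbb T_g$ with $y\prec x$. Consider the system asking for two solutions of (10) such that $y-\tilde y\succeq1$ in some component. By Step 2 it has no Hardy field solution, so it has none in $\mathbb T_g$.

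By Lemma 3, $(\sigma_\alpha p,\sigma_\alpha\mu)$ solves (10) for every $\alpha$. Therefore $\sigma_\alpha y-y\prec1$. Lemma 4, applied to each component, gives a vector $c$ and root sums $P_j$ with $y-c-\sum_{j\le k}P_j(\ell_j)\prec1$.

It follows that $\mathbb T_g$ contains a solution of (10) together with

$$u_0=x,\qquad u_j>0,\quad u_{j-1}u_j'=u_{j-1}'\quad(1\le j\le k),\qquad y-c-\sum_{j=0}^kP_j(u_j)\prec1 .$$

By Lemma 1, so does some maximal Hardy field $H$. There $u_j-\log u_{j-1}$ is constant, so $u_j=\ell_j+O(1)$. By (2), this solution has $y=c+\sum_jP_j(\ell_j)+o(1)$. It is an integral curve of $\chi$, so Definition 1 yields (3) after a translation that removes $c$.

*Step 4: the count.* If all $P_j$ vanish, the depth is $0$. Otherwise we may assume $P_k\ne0$. Let $p\in H^n$ be the solution just obtained, and let $F$ be the real closure of $\mathbb R(p)$ in $H$. Since $\chi$ is semialgebraic, $p'=\chi(p)/\chi_1(p)$ lies in $F^n$. Thus $F$ is a Hardy field of transcendence degree at most $n$ over $\mathbb R$. Apply Lemma 5 to a component of $y-c$ in which $P_k$ is nonzero. This gives $k+1\le n=d+m$. ∎

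## V. Examples

Consider a planar graph $y=g(x)$ with $g=o(x)$. Its asymptotic direction fixes the first axis in (3). So its depth is at most $k$ exactly when $g=c+\sum_{j\le k}P_j(\ell_j)+o(1)$. Such an expansion is unique, because the functions $\ell_j^{\,r}$ are unbounded and have distinct orders of magnitude. Theorem 1 gives the following values for continuous semialgebraic fields.

| Planar path | Depth | Least number of virtual coordinates |
|---|---|---|
| $y=\sqrt x$ | $0$ | $0$ |
| $y=(\log x)^{99/100}$ | $1$ | $0$ |
| $y=\sqrt x+\sqrt{\log\log x}$ | $2$ | $1$ |
| $y=\sqrt{\log_kx}$, $k\ge1$ | $k$ | $k-1$ |
| $y=\log x$, or its mirror image $y=e^x$ | $\infty$ | none suffices |
| $y=x^{1/\sqrt2}$ | $\infty$ | none suffices |
| $y=\sqrt{x\log x}$ | $\infty$ | none suffices |
| $y=\sin x$, or any nonconstant periodic path | $\infty$ | none suffices |

The fifth to seventh rows describe monotone curves that solve algebraic differential equations, so neither topology nor oscillation excludes them. The obstruction is the freedom in the constants of integration.

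## VI. Discussion: Can the Fields Be Faster or Polynomial?

The field (1) converges exponentially, while the fields of Section IV-C forget their constants very slowly. For positive depth, slow convergence is unavoidable.

**Corollary 1.** *Let $f$ satisfy Assumption 1, and let $\varepsilon>0$. Suppose a continuous semialgebraic field follows $f$ globally, with $\xi-f(s)=O(\|\xi\|^{-\varepsilon})$ along every right-maximal solution. Then $f$ has depth $0$. In particular, it is asymptotic to a polynomial curve $w\mapsto(w^q,P_0(w^q))$, where $q$ is a common denominator of the exponents.*

*Proof.* We may take $\varepsilon$ rational. Steps 2 and 3 of the proof of Theorem 1 now give $\sigma_\alpha y-y\preceq x^{-\varepsilon}$. Delete from each component of $y$ the terms $\preceq x^{-\varepsilon}$. The estimate persists, because $\sigma_\alpha$ fixes $x^{-\varepsilon}$.

The argument of Step 1 of Lemma 4 puts the remaining monomials in $\mathfrak M_{-1}$. Write the remaining series as a finite sum $\sum_r x^rg_r$, and apply (6) with $j=0$. It shows that $g_r$ is constant for every $r>-\varepsilon$, including $r=0$. Thus $y-c-P_0(x)\prec1$, and we transfer back as before. ∎

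For a polynomial curve, the field (1) is itself polynomial. At such rates, therefore, semialgebraic fields in any dimension reach no asymptotic shape beyond those that the construction of [1] already reaches with polynomial data.

**Remark 2.** The hierarchy is also infinite for polynomial fields. Suppose the exponents in (3) have an odd common denominator $q$. Introduce $k+1$ virtual coordinates by

$$\dot w_0=1,\qquad \Big(w_j^{q-1}+\frac1{1+w_j^2}\Big)\dot w_j=\frac{w_{j-1}\dot w_{j-1}}{1+w_{j-1}^2}.$$

Then $w_j^q/q+\arctan w_j-\frac12\log(1+w_{j-1}^2)$ is constant, so $w_j^q=\ell_j(w_0^q)+O(1)$. Reading $(w^q)^r$ as $w^{qr}$, the map $\Gamma(w)=(w_0^q,\sum_jP_j(w_j^q))$ is polynomial. Add the equation $\dot\xi=\frac{d}{dt}\Gamma(w)-(\xi-\Gamma(w))$ and clear the positive denominators. The result is a polynomial field that follows $f$ globally. For $y=(\log_kx)^{1/3}$ with $k\ge1$, the least number of virtual coordinates of a polynomial field thus lies between $k-1$ and $k+1$.

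## VII. Conclusion and Future Work

For continuous semialgebraic guiding vector fields with real virtual coordinates, the depth of a path decides whether it can be followed globally and how many virtual coordinates this takes. We have not determined the exact class of paths for polynomial fields. It would also be interesting to treat circle-valued virtual coordinates and fields built with the exponential function, which Lemma 2 does not cover.

## Appendix: Proof of Lemma 2

We find points far from the origin at which $\chi$ acts on finitely many rational functions as the derivation of a Hardy field would. A compactness argument and a transfer then give a solution.

Let $Z\subset\mathbb R^{2n}$ be the graph of $\chi$, with points $z=(p,q)$. For $v=(v^{(1)},v^{(2)})\in\mathbb R^{2n}$, let $\partial_v$ denote the directional derivative. Fix a finite set $\mathcal F$ of real polynomials in $z$ that contains $1$ and $\|p\|^2$.

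*Step 1: monomial charts.* The closure of $\{(1,z)/\sqrt{1+\|z\|^2}:z\in Z\}$ is compact and semialgebraic. By the uniformization theorem [14, Thm. 0.1], it is the image of a compact real analytic manifold $Y$ under an analytic map $(\pi_0,\pi)$. Discard the components on which $\pi_0\equiv0$. The map $\zeta=\pi/\pi_0$ sends $\{\pi_0\ne0\}$ onto $Z$. If $D$ bounds the degrees in $\mathcal F$, each $\tilde a=\pi_0^D\,(a\circ\zeta)$ with $a\in\mathcal F$ extends analytically to $Y$.

After a further proper analytic surjection [14, Cor. 4.9], we may cover $Y$ by finitely many compact coordinate neighbourhoods with the following property. On each of them, every $\tilde a$ and every difference $\tilde a-\tilde b$ is identically zero or has the form $e\,u^\beta$. Here $u$ denotes the coordinates, and $e$ is analytic and nowhere zero. When two such monomials and their difference have this form, one divides the other [14, Lemma 4.7]. So for nonzero $\tilde a,\tilde b$, one of $\tilde a/\tilde b$ and $\tilde b/\tilde a$ equals $e\,u^\beta$ with $\beta\ge0$.

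*Step 2: outward vectors.* For $R\ge1$, consider on each chart the field

$$E_R=-\sum_i\frac{u_i}{|u_i|+1/R}\,\frac{\partial}{\partial u_i},$$

which is bounded uniformly in $R$. For $\|p\|=R$ and $z=(p,\chi(p))$, let $\mathcal N_R(p)$ be the convex hull of the vectors $d\zeta(E_R)$, taken over all charts and all points of $\zeta^{-1}(z)$ in them. These sets are nonempty, and the graph of $\mathcal N_R$ is compact.

For $a,b\in\mathcal F$ with $b(z)\ne0$, put $h=a/b$. We claim that every $v\in\mathcal N_R(p)$ satisfies:

- **(a)** If $a(z)=0$, then $\partial_va(z)=0$.
- **(b)** $|\partial_vh(z)|\le C(1+h(z)^2)$, where $C$ is independent of $R$, $p$ and $v$.
- **(c)** For every $A$ there is $B$, independent of $R$, $p$ and $v$, such that $R\ge B$ and $|h(z)|\ge B$ imply $\partial_vh(z)/h(z)\ge A$.

These conditions are convex in $v$, so it suffices to check them in one chart. There $E_R\tilde a$ is a continuous multiple of $\tilde a$, and $a\circ\zeta=\tilde a/\tilde1$. This gives (a). Either $h\circ\zeta$ or its reciprocal extends analytically to the chart, which gives (b).

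If $|h(z)|$ is large, we must have $1/(h\circ\zeta)=e\,u^\beta$, and some $|u_i|$ with $\beta_i\ge1$ is small. Then (c) follows from

$$\frac{E_R(h\circ\zeta)}{h\circ\zeta}=\sum_i\frac{\beta_i}{|u_i|+1/R}-\frac{E_Re}{e}.$$

Applying (c) to $h=\|p\|^2$ shows that $\langle p,v^{(1)}\rangle>0$ once $R$ is large.

*Step 3: a point where $\chi$ is such a vector.* Fix a large $R$, and define a set-valued map $\Theta$ on the closed ball of radius $2R$. Put $\Theta(p)=\{\chi(p)\}$ for $\|p\|\le R$. For $\|p\|=R$ and $1\le\tau\le2$, put

$$\Theta(\tau p)=\{(2-\tau)\chi(p)-(\tau-1)v^{(1)}:\ v\in\mathcal N_R(p)\}.$$

This map has a compact graph and nonempty convex values, and it points strictly inward on the boundary. For small $\delta>0$, the map $\mathrm{id}+\delta\Theta$ therefore sends the ball into itself. Kakutani's fixed point theorem gives a point at which $0\in\Theta$. Since $\chi$ has no zero, this point has $1<\tau<2$.

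So for every large $R$ there are $p_R$ with $\|p_R\|=R$ and $v_R\in\mathcal N_R(p_R)$ such that $v_R^{(1)}$ is a positive multiple of $\chi(p_R)$.

*Step 4: a formal solution.* We seek a real closed field $\mathbb K\supseteq\mathbb R$, a convex subring $\mathcal O\supseteq\mathbb R$, and $z=(p,q)$, $v\in\mathbb K^{2n}$ with the following properties:

- The point $z$ satisfies the conditions defining $Z$, $\|p\|^2\notin\mathcal O$, and $v^{(1)}$ is a positive multiple of $q$.
- Property (a) holds for every real polynomial.
- For every quotient $h=a/b$ of real polynomials with $b(z)\ne0$,

$$h(z)\in\mathcal O\ \Rightarrow\ \partial_vh(z)\in\mathcal O,\qquad h(z)\notin\mathcal O\ \Rightarrow\ \frac{\partial_vh(z)}{h(z)}>\mathcal O. \tag{11}$$

These are first-order requirements, and finitely many of them involve only a finite set $\mathcal F$. By (a)–(c), those finitely many are met by the sequences of Step 3 in a nonprincipal ultrapower of $\mathbb R$ indexed by $R\in\mathbb N$, with $\mathcal O$ the ring of finite elements. The compactness theorem gives $\mathbb K,\mathcal O,z,v$ meeting all of them.

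Let $L=\mathbb R(z)$. By (11), $\partial_v\|p\|^2>0$. By (a), the formula

$$h(z)'=\frac{\partial_vh(z)}{\partial_v\|p\|^2}$$

defines a derivation $L\to\mathbb K$ that vanishes on $\mathbb R$. It satisfies $p'=\mu q$ with $\mu=1/(2\langle p,q\rangle)>0$, so $p'\in L^n$. Since $q=\chi(p)$ is algebraic over $\mathbb R(p)$, the derivation maps $L$ into itself.

Give $L$ the valuation ring $\mathcal O\cap L$. By (11), $g>\mathcal O$ implies $g'>0$, and $a'\prec g'/g$ whenever $a\preceq1\prec g$. These are the axioms of a pre-$H$-field [6, §10.5].

*Step 5: transfer.* Every pre-$H$-field embeds in an $H$-field [6, §10.5], and every $H$-field embeds in an $H$-closed field [7, §2]. Let $L^*\supseteq L$ be $H$-closed. The element $g=\|p\|^2\succ1$ has $g'=1$, so $a\prec1$ implies $a'\prec1/g\prec1$. Thus $L^*$ has small derivation.

The theory of $H$-closed fields with small derivation is complete [6, 16.6.3], and $\mathbb T$ and all maximal Hardy fields are models of it [8]. It eliminates quantifiers once inversion and two predicates $\Lambda,\Omega$ are added [7, §2]. For a constant $c$, each of $\Lambda(c)$ and $\Omega(c)$ is equivalent to $c\le0$. This holds in $\mathbb T$, and hence in every model. It follows that all models whose constants contain $\mathbb R$ satisfy the same sentences with real parameters.

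The sentence

$$\exists\,p,q,\mu:\quad (p,q)\in Z,\quad p'=\mu q,\quad \mu>0,\quad \|p\|^2\succ1$$

holds in $L^*$. It therefore holds in every maximal Hardy field. ∎
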